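# Reward-Free Curvature for Safety Filters: Generic Recovery from a Black-Box Optimal Controller with a Sharp Interaction Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hessian-weighted safety filter needs the curvature of the action-value function, while a black-box controller reveals only the maximizer of that function. This paper shows that the maximizer is generically enough for a large nonparametric class of costs. Consider a known smooth plant with $n$ states and $m\ge2$ inputs, an exactly optimal controller, and an open set of nondegenerate states. A candidate objective may contain an arbitrary state cost, an arbitrary smooth continuation cost, and finitely many arbitrary smooth functions of at most $n-1$ closed-form state–action features each. The features need not be known. For a generic state cost, every such objective that explains the controller has the true Hessian up to a scalar factor. Genericity holds almost surely after a suitable, arbitrarily small random perturbation. The threshold is sharp: with $n$ features per term, every positive definite matrix is the Hessian of some local explanation. For analytic data, a locally strongly concave explanation also ranks nearby actions correctly. For globally analytic data satisfying an accessibility rank condition, it yields the optimal safe policy for every safety constraint, given the discount factor and noise law. When the features are known, a quadratic program generically recovers the normalized Hessian from finitely many inexact controller queries.

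## I. INTRODUCTION

Safety filters are attractive because they can be attached to a controller that was designed elsewhere [1]. The filter receives a proposed action and replaces it, when necessary, by an admissible one. Its designer has a model of the plant and can query the controller, but often does not know the objective behind it. The best replacement nevertheless depends on that objective.

Existing performance-aware filters are given an objective or data about one. Gros et al. [2] maximize the action-value function over the admissible set. Lin and Xu [3] replace this maximization by a projection weighted with the Hessian of that function. They bound the one-step loss, and for black-box controllers they fit the Hessian from transitions labeled with rewards. Their learning guarantees take the Hessian error as an assumption. Autenrieb et al. [4] instead learn the cumulative cost of future interventions. The black-box setting of [3] raises a more basic question: does the controller itself determine the right projection matrix?

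This is an inverse optimal control problem in the sense of Kalman [5], and for unrestricted rewards it is ill-posed [6]. Known positive results use richer observations or narrower cost classes. Cao et al. [7] characterize the rewards behind an entropy-regularized policy, whose probabilities reveal the values of suboptimal actions. Jean et al. [8] prove generic rigidity of sub-Riemannian metrics from all their geodesics. González-Sanz et al. [9] identify nonparametric transport costs when potentials or optimal values are also observed. Recent control results treat linear-quadratic objectives [10] or linear combinations of known features [11]. Closest in spirit are Ekeland et al. [12], for additive hedonic models, and Peyré et al. [13], for bilinear transport costs. In both, nonlinearity removes an ambiguity of the linear case. We know of no earlier result that identifies curvature from one deterministic feedback law when the cost is nonparametric and couples states with actions.

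The paper makes three contributions, all for a known plant with $m\ge2$ inputs and at nondegenerate states.

1. For a generic state cost, every objective that explains the optimal controller, and whose running cost couples fewer than $n$ closed-form features at a time, has the true projection matrix up to scale (Theorem 1). With $n$ features at a time, every positive definite matrix is possible (Theorem 4).
2. For analytic data, such an objective also ranks nearby actions correctly if its projection matrix is positive definite (Theorem 2). For globally analytic data, under an accessibility condition or a constant-input-matrix condition, it determines the long-term optimal safe policy, given the discount factor and noise law (Theorem 3).
3. For a cost with $N$ known feature maps, genericity can be replaced by the nonvanishing of one polynomial. Controller derivatives up to order $(N+1)n$ then suffice, and a quadratic program estimates the normalized matrix with a proved error rate (Theorem 5).

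**Paper Organization:** Section II defines tasks, filters and candidate objectives. Section III proves the identification results and their sharpness. Section IV gives the construction from queries. Section V works through an example at the threshold, and Section VI concludes.

## II. BACKGROUND

### A. Reinforcement Learning

Consider the system and reward
$$x_{k+1}=f(x_k,u_k)+w_k,\qquad r(x,u)=-q(x)-c(x,u),$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and discount factor $\gamma\in(0,1)$. The disturbances $w_k$ are i.i.d. with an arbitrary law and may be zero. The maps $f$ and $c$ are smooth, meaning $C^\infty$. The state cost $q$ is Borel, and $q$ and $c$ are bounded below. We call these data a *task*.

Let $V$ be the optimal value function, and define the *continuation cost* $\Phi(y)=-\gamma\,\mathbb E\,V(y+w)$. We consider tasks for which $V$ is finite and $\Phi$ is finite and continuous. The Bellman equation [14, Ch. 9] reads $V(x)=\sup_uQ(x,u)$, where
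$$Q(x,u)=-q(x)-H(x,u),\qquad H=c+\Phi\circ f. \tag{1}$$
The black-box controller is $\pi(x)\in\arg\max_uQ(x,u)$. Its noise-free closed loop is $F(x)=f(x,\pi(x))$.

Write $A(x,u)=V(x)-Q(x,u)\ge0$. The return $V^\kappa$ of any policy $\kappa$ satisfies the performance difference identity [15]
$$V(x)-V^\kappa(x)=\mathbb E_x^\kappa\sum_{k\ge0}\gamma^kA(x_k,u_k). \tag{2}$$
This also holds for unbounded $V$. The terminal term $\gamma^T\mathbb EV(x_T)$ of the telescoping sum is bounded above by $O(\gamma^T)$ and below by the tail of the return.

### B. Safety Filter

Safety is specified by nonempty closed admissible sets $\mathcal U(x)$, which need not be convex. The filter of [3] is
$$u_W\in\arg\min_{u\in\mathcal U(x)}\|u-\pi(x)\|_{W(x)}^2,\qquad W(x)=-\nabla_u^2Q(x,\pi(x)). \tag{3}$$
It is unchanged if $W(x)$ is multiplied by a positive function of $x$. The filter of [2] is
$$u^\star\in\arg\max_{u\in\mathcal U(x)}Q(x,u). \tag{4}$$
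It depends only on how $Q(x,\cdot)$ ranks actions. An *optimal safe policy* minimizes (2) subject to $u_k\in\mathcal U(x_k)$, so it requires $A$ up to one positive constant. Theorems 1–3 address these three levels of information in turn.

### C. Models of a Black-Box Controller

A *feature* is a closed-form scalar function of $(x,u)$. It is built from the coordinates and real constants by finitely many arithmetic operations and applications of $\exp$, $\log$, $\sin$ and $\arctan$, each used where it is analytic. Polynomials and tanh networks with arbitrary weights are examples.

We use only one property of features: *their Taylor coefficients at any point lie in a finitely generated subfield of $\mathbb R$.* Indeed, every derivative is a polynomial with rational coefficients in finitely many fixed functions. These are the constants, the subexpressions, the associated cosines, and the reciprocals of the denominators that arise.

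A *model* on an open set $\mathcal X$ of states is a function
$$\tilde Q(x,u)=-\tilde q(x)-\tilde c(x,u)-\tilde\Phi(f(x,u)),\qquad \tilde c=\sum_{a=1}^N\lambda_a\circ h_a, \tag{5}$$
defined near the graph of $\pi$ over $\mathcal X$. Here $\tilde q$ is arbitrary, $\tilde\Phi$ and the $\lambda_a$ are arbitrary smooth functions, and $h_a$ is a vector of $n_a$ features. The *order* of the model, and of $\tilde c$, is $\max_an_a$. The model is *consistent* if
$$\nabla_u\tilde Q(x,\pi(x))=0\qquad\text{for all }x\in\mathcal X.$$
Its projection matrix is $\tilde W(x)=-\nabla_u^2\tilde Q(x,\pi(x))$.

Every closed-form running cost has order one. An arbitrary smooth input cost $\ell(u)$ has order $m$. A sum of arbitrary smooth interactions among $d$ coordinates of $(x,u)$ at a time has order $d$.

Neither $N$ nor the features are fixed in advance. Since $\tilde\Phi$ is free, a model may also come from a different discount factor, horizon or noise law. If the true $c$ has order less than $n$, then $Q$ itself is one of the models covered by the theorems below.

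## III. IDENTIFICATION OF THE PROJECTION MATRIX

### A. Motivation: Curvature from Two Jacobians

A special case shows how a maximizer can carry information about curvature.

**Lemma 1 (Constant input matrix).** Let $f=a(x)+Bu$ and $c=\ell(u)$. Suppose that $\pi(x_1)=\pi(x_2)=\bar u$ and $R=\nabla^2\ell(\bar u)\succ0$. For $i=1,2$, assume that $\pi$ is smooth near $x_i$, $\Phi$ is smooth near $F(x_i)$, and $DF(x_i)$ is invertible. Put
$$M_i=D\pi(x_i)\,DF(x_i)^{-1}B.$$
Then $W(x_i)=R(I-M_i)$. If $M_1$ and $M_2$ have no common nontrivial invariant subspace, then $R$ is, up to scale, the only symmetric matrix for which $RM_1$ and $RM_2$ are symmetric.

*Proof.* Differentiating $\nabla\ell(\pi)+B^\top\nabla\Phi(F)=0$ gives $RM_i=-B^\top\nabla^2\Phi(F(x_i))B$. This proves the symmetry of $RM_i$ and the formula for $W$.

If $R'$ has the same symmetry properties, then $R^{-1}R'M_i=R^{-1}M_i^\top R'=M_iR^{-1}R'$. The matrix $R^{-1}R'$ has a real eigenvalue. The corresponding eigenspace is invariant under both $M_i$, so it is $\mathbb R^m$. ∎

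For a linear-quadratic task $M_1=M_2$, and the argument gives no uniqueness when $m\ge2$. The information comes from the nonlinearity of the controller.

### B. Analysis Framework: Regular and Generic States

We use two assumptions on a nonempty open set $\mathcal X$.

- **A1. Regularity.** The controller is smooth on $\mathcal X$, and $\Phi$ is smooth near $F(\mathcal X)$. At each $x\in\mathcal X$, $W(x)\succ0$, the Jacobian $DF(x)$ is invertible, and $f_u(x,\pi(x))$ has rank $m$.
- **A2. Genericity.** For $x\in\mathcal X$, let $\mathbb F_x\subset\mathbb R$ be the countable field generated by the Taylor coefficients of $f$ and $c$ at $(x,\pi(x))$ and the entries of $\nabla\Phi(F(x))$. Call $x$ *generic* if the Taylor coefficients $t_\alpha$, $|\alpha|\ge2$, of $\Phi$ at $F(x)$ are algebraically independent over $\mathbb F_x$. Generic states are dense in $\mathcal X$.

Assumption A2 excludes accidental polynomial relations among the derivatives of $\Phi$. It can always be arranged by changing only the state cost.

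**Lemma 2 (Generic tasks).** For every task and every $\epsilon>0$, there is a random state cost $q_\eta$ with $\sup|q_\eta-q|\le\epsilon$ such that, almost surely, the perturbed task satisfies A2 on every open set where it satisfies A1. Its continuation cost differs from $\Phi$ by an entire function all of whose partial derivatives are bounded by $\epsilon$.

*Proof.* *The perturbation.* Let $\chi$ be the characteristic function of $w$. Choose $\omega_1,\omega_2,\dots$ dense in a ball about zero, of radius at most one, on which $\chi\ne0$. With independent $a_i,b_i$ uniform on $[-1,1]$, set
$$\eta(y)=\frac\epsilon4\sum_{i\ge1}2^{-i}\big(a_i\cos\omega_i^\top y+b_i\sin\omega_i^\top y\big),$$
$$\Phi_\eta=\Phi+\gamma\,\mathbb E\,\eta(\cdot+w),\qquad q_\eta=q+\eta+\inf_u(c+\Phi\circ f)-\inf_u(c+\Phi_\eta\circ f).$$
The stated bounds follow directly. The function $V-\eta$ solves the perturbed Bellman equation, and it lies within bounded distance of the perturbed value function. By contraction the two are equal. Hence $\Phi_\eta$ is the new continuation cost.

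Fix a point $y$ near which $\Phi$ is smooth, and an integer $d$. The degree-$d$ Taylor polynomials at $y$ of the real and imaginary parts of $\chi(\omega_i)e^{\mathrm i\omega_i^\top(\cdot)}$ span all polynomials of degree at most $d$. Otherwise a nonzero polynomial in $\omega$ would vanish at every $\omega_i$. Finitely many of them already span. Conditioning on the remaining random coefficients shows that the degree-$d$ Taylor polynomial of $\Phi_\eta$ at $y$ has a density.

*The exceptional set.* Let $x$ satisfy A1 for the perturbed task, and put $y=F(x)$ and $p=\nabla\Phi_\eta(y)$. Then $(x,\pi(x))$ solves
$$f(x,u)=y,\qquad\nabla_uc(x,u)+f_u(x,u)^\top p=0. \tag{6}$$
In the Jacobian of (6), add $f_u^\top\nabla^2\Phi_\eta(y)$ times the first block row to the second. A Schur complement then gives the determinant $\det W\det DF\ne0$. For fixed $(y,p)$, such nondegenerate solutions are isolated, so there are countably many.

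If $x$ is not generic, some integer polynomial $P$ in finitely many generators of $\mathbb F_x$ and finitely many $t_\alpha$ vanishes, although it is nonzero as a polynomial in $t$. For each $P$, let $Z_P$ be the set of $(y,p,t)$ for which this happens at some nondegenerate solution of (6). This set is $\sigma$-compact. Its section over each $(y,p)$ is a countable union of proper algebraic sets, so it is Lebesgue null.

Thus, for each fixed $y$, the Taylor data of $\Phi_\eta$ almost surely avoid all of the countably many sets $Z_P$. By Fubini's theorem, almost surely this holds for almost every $y$. Under A1 the map $F$ is a local diffeomorphism, so almost every $x\in\mathcal X$ is generic. ∎

For example, take a linear-quadratic task with invertible state matrix, injective input matrix and $c=\frac12u^\top Ru$, $R\succ0$. For small $\epsilon$, its perturbation is analytic and almost surely satisfies A1–A2 on all of $\mathbb R^n$; see (13) below.

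### C. Main Tool: Differentiating with Respect to the Task

The idea is that a model which explains a generic controller must be able to follow infinitesimal changes of $\Phi$. Such changes involve functions of $n$ variables, while each $\lambda_a$ has fewer. Only $\tilde\Phi$ can absorb them, and this forces the two Hessians to be proportional.

Throughout this subsection, let $m\ge2$ and assume A1. Fix a generic state $x_0$ and feature vectors $h_1,\dots,h_N$ with $n_a<n$. Translate coordinates so that $x_0$, $\pi(x_0)$, $F(x_0)$ and each $h_a(x_0,\pi(x_0))$ are zero, and drop the constant term of $\Phi$. Replace every function by its formal Taylor series. Let $\mathcal M$ be the vector space of series
$$K=\sum_a\lambda_a\circ h_a+\psi\circ f,$$
where $\lambda_a$ and $\psi$ are arbitrary formal series. For any series $K(x,u)$, define
$$L(K)=\nabla_uK(x,\pi(x)),\qquad W_K=\nabla_u^2K(x,\pi(x)).$$
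Thus $L(H)=0$ and $W_H=W$. Call $K\in\mathcal M$ a *solution* if $L(K)=0$.

Let $X_1,\dots,X_m$ be the columns of $DF^{-1}f_u(x,\pi(x))$, regarded as vector fields, and write $Xg=(X_1g,\dots,X_mg)^\top$. The chain rule gives
$$L(\psi\circ f)=X(\psi\circ F). \tag{7}$$
Since $F$ is formally invertible, $Xg\in L(\mathcal M)$ for every $g\in\mathbb R[[x]]$.

*Derivations.* Let $\mathbb F$ be generated over $\mathbb F_{x_0}$ by the Taylor coefficients of the features. It lies in an extension obtained by adjoining finitely many real numbers. Adjoining one number leaves all but finitely many $t_\alpha$ algebraically independent, because that number is either transcendental over all of them or algebraic over finitely many of them. Hence there is $N_0\ge2$ such that the $t_\alpha$ with $|\alpha|\ge N_0$ are algebraically independent over $\mathbb F$.

In characteristic zero, a derivation can be prescribed freely on a transcendence basis [16, Ch. VIII]. So for each $|\alpha|\ge N_0$ there is an additive map $\delta_\alpha:\mathbb R\to\mathbb R$ that obeys the product rule and vanishes on $\mathbb F$, with $\delta_\alpha t_\alpha=1$ and $\delta_\alpha t_\beta=0$ for all other $|\beta|\ge N_0$. In the preceding argument we may adjoin the finitely many $t_\beta$ with $|\beta|<N_0$ to $\mathbb F$ without affecting independence. We do so, and then $\delta_\alpha$ vanishes on these as well.

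Apply $\delta_\alpha$ to series coefficient by coefficient. It commutes with partial derivatives. For a vector $z$ of series without constant term,
$$\delta_\alpha(g\circ z)=(\delta_\alpha g)\circ z+(\nabla g\circ z)^\top\delta_\alpha z,$$
because each coefficient of $g\circ z$ is a polynomial in finitely many coefficients of $g$ and $z$. It follows that $\delta_\alpha\mathcal M\subset\mathcal M$, that $\delta_\alpha H=f^\alpha:=\prod_if_i^{\alpha_i}$, and that
$$\delta_\alpha L(K)=L(\delta_\alpha K)+W_K\,\delta_\alpha\pi.$$
Taking $K=H$ and using (7) gives
$$\delta_\alpha\pi=-W^{-1}X(F^\alpha). \tag{8}$$
Therefore, for every $K$,
$$L(\delta_\alpha K)=W_KW^{-1}X(F^\alpha)+\delta_\alpha L(K). \tag{9}$$

*Operators.* Let $\mathbb K$ be the fraction field of $\mathbb R[[x]]$. An *operator* is a finite sum $\sum b_\beta D^\beta$ with $b_\beta\in\mathbb K$. If its order is at most $e$, its degree-$e$ *symbol* is the polynomial $\sum_{|\beta|=e}b_\beta\zeta^\beta$. Symbols multiply under composition. By A1, the symbols $\xi_1,\dots,\xi_m$ of $X_1,\dots,X_m$ are independent linear forms in $\zeta$.

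An operator that annihilates $F^\alpha$ for all $|\alpha|\ge N_0$ is zero. Indeed, in the coordinates $y=F(x)$, its composition with multiplication by $y_1^{N_0}$ annihilates every monomial.

The next lemma uses the coefficient count by which Hilbert [17] compared functions of different numbers of variables. It is the only place where $n_a<n$ is needed.

**Lemma 3 (Compatibility).** Let $P=(P_1,\dots,P_m)^\top$ consist of operators of order at most $e$, with degree-$e$ symbols $p_i$. If $P(F^\alpha)\in L(\mathcal M)$ for all $|\alpha|\ge N_0$, then $\xi_ip_l=\xi_lp_i$ for all $i,l$.

*Proof.* Fix $i\ne l$. Put $\nu=(N+1)n$ and $b=\binom{n+\nu}{n}$. The components $L_i(K)$ and $L_l(K)$ have together $2b$ derivatives of order at most $\nu$. By the chain rule, each is a linear combination of the series
$$(D^\beta\psi)\circ F,\qquad(D^\beta\lambda_a)\big(h_a(x,\pi(x))\big),\qquad|\beta|\le\nu+1,$$
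with coefficients in $\mathbb R[[x]]$ that do not depend on $K$. The number of these series is at most
$$\binom{n+\nu+1}{n}+N\binom{n+\nu}{n-1}=b\Big(1+\frac{(N+1)n}{\nu+1}\Big)<2b. \tag{10}$$
The rows of the coefficient matrix are therefore dependent over $\mathbb K$. This gives operators $C_i,C_l$, not both zero, with
$$C_iL_i(K)+C_lL_l(K)=0\qquad\text{for all }K\in\mathcal M.$$
Let $d$ be the larger of their orders, and let $\sigma_i,\sigma_l$ be their degree-$d$ symbols.

Both $C_iX_i+C_lX_l$ and $C_iP_i+C_lP_l$ annihilate all $F^\alpha$ with $|\alpha|\ge N_0$, so both operators are zero. Taking symbols gives
$$\sigma_i\xi_i+\sigma_l\xi_l=0,\qquad\sigma_ip_i+\sigma_lp_l=0.$$
Since $(\sigma_i,\sigma_l)\ne0$, the determinant $\xi_ip_l-\xi_lp_i$ vanishes. ∎

**Lemma 4 (Second order).** For every solution $K$ there is $j_K\in\mathbb R[[x]]$ with $W_K=j_KW$ and $Xj_K=0$.

*Proof.* Put $J=W_KW^{-1}$. By (9), $JX(F^\alpha)\in L(\mathcal M)$ for $|\alpha|\ge N_0$. Lemma 3 gives $\xi_i(J\xi)_l=\xi_l(J\xi)_i$. Since $m\ge2$ and the $\xi_i$ are independent, $\xi_i$ divides $(J\xi)_i$, and the quotient does not depend on $i$. Thus $J=j_KI$.

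Both $j_KX(F^\alpha)$ and $X(j_KF^\alpha)$ now lie in $L(\mathcal M)$. So does their difference $(Xj_K)F^\alpha$. Lemma 3 with $e=0$ gives $\xi_iX_lj_K=\xi_lX_ij_K$, and hence $Xj_K=0$. ∎

**Lemma 5 (All orders).** For a solution $K$, put $\bar j_K=j_K\circ F^{-1}$. Then
$$\nabla_uK=(\bar j_K\circ f)\,\nabla_uH. \tag{11}$$

*Proof.* Put $v=u-\pi(x)$. Then $(x,v)$ are formal coordinates. Let $\mathcal I$ be the ideal generated by the components of $v$, and set
$$R_K=\nabla_uK-(\bar j_K\circ f)\nabla_uH.$$
We show by induction on $p$ that the components of $R_K$ lie in $\mathcal I^p$ for *every* solution $K$. Modulo $\mathcal I^2$ we have $R_K\equiv(W_K-j_KW)v=0$. This is the case $p=2$.

Assume the claim for some $p\ge2$. Fix a solution $K$ and write $\bar j=\bar j_K$. For $|\alpha|\ge N_0$, define
$$K_1=\delta_\alpha K-(\bar j\circ f)f^\alpha,\qquad K_2=\bar j\circ f.$$
By (7), (9) and Lemma 4, both are solutions. The product rule gives
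$$\delta_\alpha R_K=\nabla_uK_1+f^\alpha\nabla_uK_2-\big((\delta_\alpha\bar j)\circ f\big)\nabla_uH.$$
Apply the induction hypothesis to $K_1$ and $K_2$. With $\mu_\alpha=\bar j_{K_1}+y^\alpha\bar j_{K_2}-\delta_\alpha\bar j$, we obtain
$$\delta_\alpha R_K\equiv(\mu_\alpha\circ f)\nabla_uH\pmod{\mathcal I^p}.$$

Next write $R_K\equiv G(x,v)$ modulo $\mathcal I^{p+1}$, with $G$ homogeneous of degree $p$ in $v$. We have $\delta_\alpha\mathcal I^{p+1}\subset\mathcal I^p$ and $\delta_\alpha v=-\delta_\alpha\pi$. Hence
$$-G_v(x,v)\,\delta_\alpha\pi\equiv(\mu_\alpha\circ f)\nabla_uH\pmod{\mathcal I^p}. \tag{12}$$
The vectors $\delta_\alpha\pi$ span $\mathbb K^m$. Otherwise, by (8), a nonzero combination of the $X_i$ would annihilate all $F^\alpha$ with $|\alpha|\ge N_0$.

*Case $p\ge3$.* The terms of (12) that are linear in $v$ give $(\mu_\alpha\circ F)Wv=0$, so $\mu_\alpha=0$. The terms of degree $p-1$ then give $G_v\,\delta_\alpha\pi=0$. Thus $G_v=0$, and $G=0$.

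*Case $p=2$.* Write $G=\Gamma(v,v)$, with $\Gamma$ symmetric and bilinear. By (12) and the spanning property, there is a linear form $\mu$ on $\mathbb K^m$ such that $\Gamma(v,v')=\mu(v')Wv$. Symmetry gives $\mu(v')v=\mu(v)v'$. Choosing $v$ and $v'$ independent shows that $\mu=0$, so $G=0$.

In both cases $R_K\in\mathcal I^{p+1}$. Since $\bigcap_p\mathcal I^p=0$, (11) follows. ∎

### D. Identification Guarantees

We now return from formal series to functions.

#### 1) The Hessian-weighted filter

**Theorem 1.** Let $m\ge2$ and let A1–A2 hold on $\mathcal X$. For every consistent model of order less than $n$, there is a smooth scalar function $j$ such that
$$\tilde W(x)=j(x)W(x),\qquad Xj(x)=0\qquad\text{for all }x\in\mathcal X.$$
Wherever $\tilde W(x)\succ0$, the model therefore gives exactly the filter (3), for every admissible set.

*Proof.* Put $j=\operatorname{tr}(\tilde WW^{-1})/m$. At a generic state, the Taylor series of $\tilde c+\tilde\Phi\circ f$ is a solution for the model's own features. Lemma 4 gives both identities at that state. They extend to $\mathcal X$ by density and continuity. ∎

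Assumption A2 does not refer to the model. One generic task is thus protected against all choices of $N$, $h_a$, $\lambda_a$ and $\tilde\Phi$ at once, including those made after the controller is observed.

#### 2) The safe value-optimal action

**Theorem 2.** In the setting of Theorem 1, fix $x_0\in\mathcal X$ and put $u_0=\pi(x_0)$. Suppose that $f,c,\tilde c$ are real-analytic near $(x_0,u_0)$, that $\Phi,\tilde\Phi$ are real-analytic near $F(x_0)$, and that $\tilde W(x_0)\succ0$. Then, near $(x_0,u_0)$,
$$\nabla_u\tilde Q(x,u)=\bar j\big(f(x,u)\big)\,\nabla_uQ(x,u),\qquad\bar j=j\circ F^{-1}>0.$$
Moreover, there is a ball $\mathcal B$ about $u_0$ on which $\tilde Q(x,\cdot)$ and $Q(x,\cdot)$ rank actions identically for all $x$ near $x_0$. They therefore have the same maximizers in (4) for every $\mathcal U(x)\subset\mathcal B$.

*Proof.* By the implicit function theorem, $\pi$ and the local inverse $F^{-1}$ are analytic. Hence so is $\bar j$, and it is positive near $F(x_0)$. The difference of the two sides of the identity is analytic on a connected neighborhood of $(x_0,u_0)$. This neighborhood contains $(x_1,\pi(x_1))$ for some generic $x_1$ close to $x_0$. By Lemma 5 the Taylor series of the difference vanishes there, so the difference is zero.

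For $x$ near $x_0$, the function $Q(x,\cdot)$ is uniformly strongly concave near $u_0$. If $\mathcal B$ is small, each local level set that meets $\mathcal B$ is either $\{\pi(x)\}$ or the boundary of a small convex body. It is connected because $m\ge2$. By the gradient identity, $\tilde Q(x,\cdot)$ is constant on each such level set and decreases strictly along rays from $\pi(x)$. It is therefore a strictly increasing function of $Q(x,\cdot)$ on $\mathcal B$. ∎

#### 3) The long-term optimal safe policy

A state-dependent factor is harmless in (3) and (4). It matters in (2), where losses at different states are added. Either of the following conditions removes it.

**Theorem 3.** In the setting of Theorem 2, suppose that $f,c,\tilde c,\Phi,\tilde\Phi$ are defined and real-analytic on the whole of their Euclidean spaces. Assume one of the following.

- (a) The fields $X_1,\dots,X_m$ and their iterated Lie brackets span $\mathbb R^n$ at $x_0$.
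- (b) The plant is $f=a(x)+Bu$, and $c=\ell(u)$ and $\tilde c=\tilde\ell(u)$ depend only on the input.

Put $\tilde A(x,u)=\sup_{u'}\tilde Q(x,u')-\tilde Q(x,u)$. Then $\tilde A=j_0A$ on $\mathbb R^n\times\mathbb R^m$ for a constant $j_0>0$. Consequently, for every family $\mathcal U(\cdot)$, a safe policy is optimal for the true task if and only if it minimizes $\mathbb E\sum_k\gamma^k\tilde A(x_k,u_k)$ among safe policies, under the true discount factor and noise law.

*Proof.* In case (a), $Xj=0$ implies that all iterated brackets annihilate $j$. Thus $j$ is constant near $x_0$.

In case (b), the optimality condition gives $DF=(I-BW^{-1}B^\top\nabla^2\Phi)\,Da$. Hence
$$\det DF=\det Da\;\det\nabla^2\ell\,/\det W. \tag{13}$$
By A1, both $Da(x_0)$ and $\nabla^2\ell(u_0)$ are invertible. In particular $y=f(x,u)$ and $u$ are local coordinates. In these coordinates Theorem 2 reads
$$\nabla\tilde\ell(u)-\bar j(y)\nabla\ell(u)=B^\top\big(\bar j\,\nabla\Phi-\nabla\tilde\Phi\big)(y).$$
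Differentiating in $u$ gives $\nabla^2\tilde\ell(u)=\bar j(y)\nabla^2\ell(u)$, so $\bar j$ is constant.

In both cases $\nabla_u\tilde Q=j_0\nabla_uQ$ on an open set, and hence everywhere by analyticity. Thus $\tilde Q-j_0Q$ does not depend on $u$, which gives $\tilde A=j_0A$. The last assertion follows from (2). ∎

Condition (a) is the accessibility rank condition for the fields $X_i$. It can be evaluated from the plant and the controller alone.

### E. When Does Identification Fail

None of the bound on the order, the second input and genericity can simply be dropped.

**Theorem 4.** Let A1 hold near $x_0$, and let $S\succ0$ be any $m\times m$ matrix.

1. There is a model of order $n$, consistent near $x_0$, with $\tilde W(x_0)=S$.
2. If $m=1<n$ and $c$ has order less than $n$, there is a model of order less than $n$, consistent near $x_0$, that ranks differently from $Q(x_0,\cdot)$ some actions arbitrarily close to $\pi(x_0)$. It satisfies $\tilde W(x_0)=W(x_0)$, and it is locally analytic if the task is.
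3. If $\pi$ is affine, there is a consistent model of order one with $\tilde W=S$.

*Proof.* Let $\pi_{\rm aff}$ be the first-order Taylor polynomial of $\pi$ at $x_0$, and put $u_0=\pi(x_0)$.

For 1), let $h_i(x,u)=x+\sigma u_ie_1$ for $i=1,\dots,m$. Choose $\sigma\ne0$ so small that each map $x\mapsto h_i(x,\pi(x))$ is a diffeomorphism near $x_0$. Define $g_i$ by
$$\sigma\,g_i\big(h_i(x,\pi(x))\big)=-\big[S\big(\pi(x)-\pi_{\rm aff}(x)\big)\big]_i,$$
and let $\lambda_i$ be an antiderivative of $g_i$ in its first variable. The model with $\tilde\Phi=0$ and
$$\tilde c=\tfrac12\|u-\pi_{\rm aff}(x)\|_S^2+\sum_i\lambda_i\circ h_i$$
is consistent. Each $\nabla g_i$ vanishes at $h_i(x_0,u_0)$, so $\tilde W(x_0)=S$.

For 2), solve $X_1(\psi\circ F)=-3(\pi-\pi_{\rm aff})^2$ along the flow of $X_1$, with zero data on a transversal hyperplane through $x_0$. The right side vanishes to fourth order, so $\psi(y)=O(\|y-F(x_0)\|^5)$. By (7), the model $\tilde Q=Q-(u-\pi_{\rm aff})^3-\psi\circ f$ is consistent. It satisfies
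$$\tilde Q(x_0,u)=Q(x_0,u)-(u-u_0)^3+O(|u-u_0|^5).$$
Nearby actions $u_-<u_0<u_+$ with equal $Q$-values therefore have $\tilde Q(x_0,u_-)>\tilde Q(x_0,u_+)$.

For 3), take $\tilde c=\frac12\|u-\pi(x)\|_S^2$ and $\tilde\Phi=0$. ∎

## IV. DATA-DRIVEN CONSTRUCTION FROM CONTROLLER QUERIES

Suppose now that $c=\sum_{a=1}^N\ell_a\circ h_a$, where the $h_a$ are known, $n_a<n$, and the smooth functions $\ell_a$ are unknown. The state cost, discount factor and noise law are also unknown. A query at $x$ returns an action within distance $\varepsilon$ of $\pi(x)$.

Put $\nu=(N+1)n$ and choose an integer $s>\nu$. Fix points $z_1=0,z_2,\dots,z_M\in\mathbb R^n$, with $M=\binom{n+s-1}{n}$, at which polynomials of degree less than $s$ are determined by their values. Query the controller at
$$x_i=x_0+\tau z_i,\qquad\tau=\varepsilon^{1/s},$$
and let $u_i$ be the answers.

Let $K_\theta=\sum_a\lambda_a\circ h_a+\psi\circ f$, where $\lambda_a$ and $\psi$ are polynomials of degree at most $s$ with joint coefficient vector $\theta$. We fit the optimality residual, as in Keshavarz et al. [18]:
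$$\hat\theta=\arg\min_\theta\ \sum_{i=1}^M\|\nabla_uK_\theta(x_i,u_i)\|^2+\varepsilon^2\|\theta\|^2\quad\text{s.t.}\quad\operatorname{tr}\nabla_u^2K_\theta(x_0,u_1)=1. \tag{14}$$
This is a strictly convex quadratic program. The estimate is $\hat W=\nabla_u^2K_{\hat\theta}(x_0,u_1)$.

**Theorem 5.** Let $m\ge2$ and let A1 hold near $x_0$. Let $t=(t_\alpha)_{2\le|\alpha|\le\nu+1}$ be the Taylor coefficients of $\Phi$ at $F(x_0)$. There is a nonzero polynomial $\Delta$, depending only on $f$, $c$, the $h_a$, $(x_0,\pi(x_0))$ and $\nabla\Phi(F(x_0))$, such that the following statements hold whenever $\Delta(t)\ne0$.

1. There is a constant $C_0$ such that every smooth $K=\sum_a\lambda_a\circ h_a+\psi\circ f$ satisfies, at $x_0$,
$$\Big\|W_K-\frac{\operatorname{tr}W_K}{\operatorname{tr}W}\,W\Big\|\le C_0\max_{|\beta|\le\nu}\|D^\beta L(K)\|. \tag{15}$$
In particular, the derivatives of $\pi$ at $x_0$ up to order $\nu$ determine $W(x_0)$ up to scale.
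2. There is a constant $C$, independent of $\varepsilon$ and of the query errors, such that for all sufficiently small $\varepsilon$,
$$\Big\|\hat W-\frac{W(x_0)}{\operatorname{tr}W(x_0)}\Big\|\le C\,\varepsilon^{1-\nu/s}. \tag{16}$$

*Proof.* *Uniqueness at finite order.* Use the formal notation of Section III-C. Let $\mathbb F$ now be the countable field generated by $\mathbb F_{x_0}$ and the Taylor coefficients of the $h_a$. Choose $t^*$ algebraically independent over $\mathbb F$, and so close to $t$ that $W(0)$ and $DF(0)$ remain invertible.

Temporarily replace $\Phi$ by the polynomial with the same linear part and higher coefficients $t^*$. Replace $\pi$ by the corresponding formal solution of $\nabla_uH=0$. The derivations $\delta_\alpha$ then exist for all $2\le|\alpha|\le\nu+1$.

Suppose that $K\in\mathcal M$ and $L(K)=O(\|x\|^{\nu+1})$. With $J=W_KW^{-1}$, (9) gives
$$L(\delta_\alpha K)=JX(F^\alpha)+O(\|x\|^{\nu+1}). \tag{17}$$
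Fix $i\ne l$, and evaluate the coefficient matrix in the proof of Lemma 3 at $x=0$. By (10), there are constant-coefficient operators $C_i,C_l$, not both zero and of maximal order $d\le\nu$, with
$$\big(C_iL_i(K')+C_lL_l(K')\big)(0)=0\qquad\text{for all }K'\in\mathcal M.$$
Let $\sigma_i,\sigma_l$ be their degree-$d$ symbols. Taking $K'=\psi\circ f$ for all $\psi$ gives $\sigma_i\xi_i+\sigma_l\xi_l=0$ at $x=0$. This forces $d\ge1$.

Now take $K'=\delta_\alpha K$ with $|\alpha|=d+1$. The lowest-degree terms of these $F^\alpha$ span the homogeneous polynomials of degree $d+1$. Hence (17) gives $\sigma_i(J\xi)_i+\sigma_l(J\xi)_l=0$ at $x=0$. As in Lemmas 3 and 4, $J(0)$ is a scalar matrix.

*Specialization.* The entries of $D^\beta L(K)(0)$ for $|\beta|\le\nu$, and those of
$$E(K)=\operatorname{tr}W(0)\;W_K(0)-\operatorname{tr}W_K(0)\;W(0),$$
are linear forms in the Taylor coefficients of $\lambda_a$ and $\psi$ of degree at most $\nu+1$. By implicit differentiation of $\nabla_uH=0$, their coefficients are rational functions of $t$ over $\mathbb F$, with powers of $\det W(0)$ as denominators.

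At $t^*$, the forms $E$ vanish on the common kernel of the forms $D^\beta L$. They are therefore linear combinations of those forms, with coefficients in $\mathbb F(t^*)$. By algebraic independence, these are identities of rational functions of $t$. Let $\Delta$ be a common denominator of their coefficients. The identities remain valid at the true $t$ whenever $\Delta(t)\ne0$, which proves (15).

*Estimation error.* Let $\theta^\circ$ consist of the degree-$s$ Taylor polynomials of the true $\ell_a$ and $\Phi$. The points $(x_i,u_i)$ lie within $O(\tau)$ of $(x_0,\pi(x_0))$. Thus
$$\nabla_uK_{\theta^\circ}(x_i,u_i)=O(\tau^s+\varepsilon)=O(\varepsilon),\qquad\operatorname{tr}\nabla_u^2K_{\theta^\circ}(x_0,u_1)=\operatorname{tr}W(x_0)+O(\varepsilon).$$
A bounded multiple of $\theta^\circ$ is therefore feasible in (14), with objective $O(\varepsilon^2)$. It follows that $\|\hat\theta\|=O(1)$.

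Consequently, $g(x)=\nabla_uK_{\hat\theta}(x,\pi(x))$ has uniformly bounded derivatives of order $s$ near $x_0$, and $g(x_i)=O(\varepsilon)$. Its Taylor polynomial of degree $s-1$ is then also $O(\varepsilon)$ at every $x_i$. Interpolation at the fixed points $z_i$ gives $D^\beta g(x_0)=O(\varepsilon\tau^{-|\beta|})$ for $|\beta|<s$. Finally, $W_{K_{\hat\theta}}(x_0)=\hat W+O(\varepsilon)$ and $\operatorname{tr}\hat W=1$. Substituting into (15) proves (16). ∎

**Discussion.** The condition $\Delta(t)\ne0$ is open, dense and of full measure in finitely many coefficients. For the normalized matrix, (16) supplies the kind of error bound that is assumed in [3], without reward samples or Bellman iterations. Its exponent approaches one as $s$ grows.

Let $\rho$ be the right side of (16), and suppose that $\bar\rho=\rho\operatorname{tr}W/\lambda_{\min}(W)<1$. Then $(1-\bar\rho)W\preceq(\operatorname{tr}W)\hat W\preceq(1+\bar\rho)W$. For every admissible set, a $\hat W$-projection $\hat u$ of $\pi(x_0)$ is admissible and satisfies
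$$\|\hat u-\pi(x_0)\|_W^2\le\frac{1+\bar\rho}{1-\bar\rho}\,\|u_W-\pi(x_0)\|_W^2.$$
The constant $C$ depends on the task, and $M$ grows exponentially with $n$. Theorem 5 thus establishes stable recovery but not efficiency in high dimension.

## V. WORKED EXAMPLE

The threshold is visible in a simple plant. Write $x=(x',z)\in\mathbb R^{n-m}\times\mathbb R^m$, and let
$$f(x,u)=(x',z+u),\qquad c=\tfrac12\|u\|^2.$$
Suppose that $\Phi$ is smooth and strongly convex in $z$, and put $P=\nabla_z^2\Phi(F(x))$. The controller solves $u=-\nabla_z\Phi(x',z+u)$, and $W=I+P$. If $m\ge2$ and A2 holds, every consistent model of order at most $n-1$ has $\tilde W$ proportional to $I+P$.

Now let $\Phi^*$ be the convex conjugate of $\Phi$ in $z$, and consider
$$\tilde c(x,u)=\Phi^*(x',-u),\qquad\tilde\Phi(x',z)=\tfrac12\|z\|^2.$$
This running cost is a single function of exactly $n$ coordinates. Its optimality condition is $z+u=\nabla\Phi^*(x',-u)$, with the gradient taken in the second argument. By Moreau's duality [19], it defines the same controller. Its projection matrix, however, is $\tilde W=I+P^{-1}$.

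Take $m=2$ and a state at which $P=\operatorname{diag}(\kappa,1/\kappa)$. Then $W\propto\operatorname{diag}(\kappa,1)$ and $\tilde W\propto\operatorname{diag}(1,\kappa)$. Suppose that safety requires the correction $v=u-\pi(x)$ to satisfy $v_1+v_2\ge b$, with $b>0$. The two filters choose
$$v=\frac{b}{1+\kappa}(1,\kappa),\qquad\tilde v=\frac{b}{1+\kappa}(\kappa,1).$$
As $b\to0$, the ratio of their true one-step losses tends to
$$\frac{\|\tilde v\|_W^2}{\|v\|_W^2}=\kappa-1+\frac1\kappa.$$
Allowing one more coordinate in the running cost thus admits a model that reproduces the controller exactly, while its filter is worse by a factor that grows without bound with $\kappa$.

## VI. CONCLUSION

For a known plant with at least two inputs, a generic optimal controller determines its Hessian-weighted safety filter at regular states, provided the running cost couples fewer than $n$ features at a time. At $n$ features, the controller places no restriction on the projection matrix at a given state. Under the additional analytic and structural conditions of Theorems 2 and 3, the controller also determines the local ranking of actions and, given the discount factor and noise law, the optimal safe policy.

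The results concern controllers that are optimal or, in Theorem 5, pointwise close to optimal, and whose actions are not saturated. Saturated controllers, quantitative conditioning, and recovery with polynomially many queries remain open.
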